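# Mass Matrix Estimation without Cooling: Windowed Warm-Up on Every Log-Concave Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chain Monte Carlo software commonly learns a preconditioner by running one chain for a window of steps, taking the sample covariance of that window as the new preconditioner, and repeating. We prove that this procedure, with a random-walk Metropolis sampler and randomized step sizes, runs in polynomial time on *every* log-concave distribution. If the initial preconditioner is too small by a factor $\kappa$, then $O(\log\kappa)$ windows of length $\mathrm{poly}(d,\log\kappa)$ produce an accurate covariance estimate and accurate averages. No annealing, restart, regularization, smoothness or strong convexity is needed. We also show that a window of length $N$ improves the preconditioner by a factor $N$, up to polynomial factors in both directions. Doubling windows therefore cost $2^{\sqrt{2\log_2\kappa}+O(\log\log\kappa)}$ steps in fixed dimension. For targets that are well-conditioned in unknown coordinates, windows of length $\tilde O(d^2)$ started at the mode suffice, and the warm-up implicitly carries out Gaussian cooling.

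## 1 Introduction

The cost of sampling from a density $\pi\propto e^{-U}$ on $\mathbb R^d$ by Markov chain Monte Carlo (MCMC) depends heavily on the coordinates. A local sampler must take steps that fit the narrowest direction of $\pi$, so it needs a time polynomial in the condition number to cross the widest one. The usual remedy is to precondition with an estimate of the covariance $\Sigma$ of $\pi$. In Hamiltonian Monte Carlo, the inverse of this estimate is called the *mass matrix*.

In practice the estimate comes from a *windowed warm-up*, as in Stan [2]. One runs the chain, computes the covariance of the visited states, and continues with that covariance as the preconditioner. The procedure looks circular, since estimating $\Sigma$ seems to require a chain that already mixes. Each window also discards what earlier windows learned, so a poorly explored direction could collapse.

Hofgard and Lindsey [1] point out that no available analysis explains why this multistage procedure succeeds. They introduce an analyzable alternative, Gaussian cooling, which adds a shrinking quadratic term to $U$ so that every stage mixes. Its cost is logarithmic in the condition number and polynomial in $1/\alpha$, provided that

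$$\alpha B\preceq\nabla^2U(x)\preceq B\qquad\text{for all }x \tag{1}$$

for some unknown $B\succ0$. In their experiments, a warm-up without cooling performs about equally well.

In this work we analyze the warm-up itself. We give (i) a polynomial bound for all log-concave targets, (ii) a two-sided law for the progress made in one window, and (iii) a bound with small exponents under a weakening of (1).

### 1.1 Contributions

Let $M_k$ be the preconditioner used in window $k$, and let $\kappa_k$ be the largest eigenvalue of $M_k^{-1}\Sigma$.

**Theorem 1** (Informal version of Theorem 2 and Corollary 3). *Let $\pi$ be any log-concave density. There is a threshold $N_*=\mathrm{poly}(d,\log\kappa_1)$ such that, with high probability, windows of length $N_k\ge N_*$ satisfy*

$$\frac{\kappa_k}{N_*N_k}\le\kappa_{k+1}\le\max\Big\{2,\frac{N_*}{N_k}\kappa_k\Big\}.$$

*In particular, the warm-up learns $\Sigma$ and samples from $\pi$ with $\mathrm{poly}(d,\log\kappa_1)$ evaluations of $U$.*

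Under (1) we prove a matrix inequality (Theorem 4). With windows of equal length $N$ and $M_1=L^{-1}I$, where $L$ is the smoothness constant, it reads

$$M_{k+1}^{-1}\preceq CB+\gamma^kLI,\qquad \gamma=N_*/N .$$

Here $N_*=\tilde O(d^2/\alpha)$ when each window starts at the mode, as each stage does in [1]. Up to the constant $C$, the right side is the Hessian bound for the $k$th cooled potential of [1]. The finite length of a window thus plays the role of the Gaussian factor.

The proofs do not wait for the chain to mix. A sample covariance is small in some direction only if the trajectory spends most of its time in a thin slab. For a reversible chain, the probability of this event is controlled by a local Dirichlet form inequality. The resulting bound is strong enough to survive a union bound over slabs, a cold start, and the dependence of $M_k$ on the past.

The results have two main limitations. The exponent in Theorem 1 is large, and we have not optimized it. The inner samplers are random-walk Metropolis and, in Theorem 4, also the Metropolis-adjusted Langevin algorithm (MALA). We do not analyze Stan's No-U-Turn sampler or its step size controller.

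### 1.2 Related Work

**Adaptive MCMC.** Covariance adaptation goes back to Haario, Saksman and Tamminen [3]. The general theory, such as [4], gives conditions under which adaptation preserves ergodicity. Vihola [5] asks whether the adapted covariance can collapse without regularization, and treats flat and one-dimensional targets and proposals with a fixed component. Hird, Maire and Negrea [6] give non-asymptotic bounds for learning a preconditioner, with polynomial dependence on the initial condition number. Lao [7] studies attraction for a population version of the warm-up map. To our knowledge, no bound polynomial in $d$ and $\log\kappa$ was known for a single chain that adapts to its own covariance.

**Rounding and Gaussian Cooling.** Algorithms designed to round a log-concave density pass through auxiliary distributions, each of which is sampled accurately [1, 10, 11]. Kook and Vempala [11] use $\tilde O(d^{3.5})$ queries. We do not improve that exponent. We show that polynomial time is attained with no auxiliary distributions.

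**Affine Invariant Sampling.** Ensemble methods precondition with the covariance of many interacting particles. Tan and Chen [8] prove geometric ergodicity for ensemble Langevin dynamics, and [9] gives a warm-up estimate for its mean-field limit. In our setting the covariance comes from one correlated trajectory, and the adaptive process does not preserve $\pi$.

**Techniques.** Lemma 7 is a discrete form of a standard Feynman–Kac bound [14]. Lower bounds on the covariance of an unmixed trajectory appear in linear system identification [15]. Lemma 10 uses the Lyons–Zheng martingale decomposition in the form of [16]. Steps proportional to the distance from the boundary are inspired by [12], and the shifted grids in Lemma 11 come from [21]. The union bound over adaptation histories follows the description-length argument of [17].

## 2 Windowed Warm-Up Algorithm

Let $(P_M)$ be a family of $\pi$-reversible kernels indexed by a preconditioner $M$.

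> **Algorithm 1: Windowed Warm-Up**
>
> **Require:** an initial state, a matrix $M_1\succ0$, and window lengths $N_1,\dots,N_K$.
>
> **For** $k=1,\dots,K$:
> 1. Call the current state $X_0$. Take $N=N_k$ steps of $P_{M_k}$ to obtain $X_1,\dots,X_N$.
> 2. Set $M_{k+1}=\frac1N\sum_{t=1}^N(X_t-\bar X)(X_t-\bar X)^\top$, where $\bar X=\frac1N\sum_{t=1}^NX_t$.
>
> **Return** $M_{K+1}$.

We write $T=\sum_kN_k$. Unless stated otherwise, $P_M$ is the random-walk Metropolis kernel. From $x$, it proposes

$$y=x+hM^{1/2}\xi,\qquad \xi\text{ uniform in the unit ball }\mathbb B,$$

and accepts with probability $\min\{1,e^{U(x)-U(y)}\}$. Each step costs one evaluation of $U$. For general log-concave targets, the step size is drawn afresh at every step:

$$h=e^{1-1/u},\qquad u\sim\mathrm{Unif}(0,1). \tag{2}$$

This rule has no tuning parameter. Its occasional tiny steps let the chain leave corners.

## 3 Query Complexity of Windowed Warm-Up

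Throughout, $d\ge2$. The letters $c,C$ denote positive universal constants, and $C_0$ is a sufficiently large one. We assume the usual inner-ball initialization.

**Assumption 1.** The potential $U:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous, with $0<\int e^{-U}<\infty$. The initial state is uniform on an ellipsoid $x_0+M_1^{1/2}\mathbb B$ on which $U\le\min U+\Delta_0$. Finally, $\Sigma\preceq\kappa M_1$ for some $\kappa\ge2$.

**Theorem 2.** *Suppose that Assumption 1 holds, and use the step sizes (2). Let*

$$\Lambda\ge C_0\big(\Delta_0+Kd^2\log(\kappa T)\big),\qquad N_*=\Lambda^{200},$$

*and suppose that $N_k\ge N_*$ for all $k$. Fix a measurable $f:\mathbb R^d\to[-1,1]$. With probability at least $1-e^{-\Lambda}$, the following hold for every $k\le K$.*

*(a) The matrix $M_{k+1}$ is positive definite, and*

$$\frac{\kappa_k}{\Lambda^5N_k}\le\kappa_{k+1}\le\max\Big\{2,\frac{N_*}{N_k}\kappa_k\Big\}.$$

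*(b) If $N_k\ge N_*\kappa_k$, then $(1-\Lambda^{-1})\Sigma\preceq M_{k+1}\preceq(1+\Lambda^{-1})\Sigma$, and the average of $f$ over window $k$ is within $\Lambda^{-1}$ of $\mathbb E_\pi f$.*

The proof is in Appendices C and D. To apply the theorem, take $N_k=2N_*$ and $K=\lceil\log_2\kappa\rceil+1$. Part (a) gives $\kappa_K\le2$, so part (b) applies to the last window. Since $T$ enters the condition on $\Lambda$ only through its logarithm, we can choose $\Lambda=\tilde O(\Delta_0+d^2\log^2\kappa+1/\varepsilon)$ with $\Lambda\ge3/\varepsilon$.

**Corollary 3.** *Under Assumption 1, for $\varepsilon\in(0,1)$, Algorithm 1 uses $\mathrm{poly}(d,\Delta_0,\log\kappa,1/\varepsilon)$ evaluations of $U$ and returns a matrix between $(1-\varepsilon)\Sigma$ and $(1+\varepsilon)\Sigma$ with probability at least $1-e^{-1/\varepsilon}$. The law of a uniformly chosen state of the last window is within $\varepsilon$ of $\pi$ in total variation.*

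The last claim follows by taking $f$ to be the indicator of an arbitrary set.

### 3.1 Smooth Case

For smooth targets a fixed step size suffices, and the windows can be much shorter. Convexity is not needed.

**Assumption 2.** The potential is $C^2$. For some $B\succ0$, $\alpha\in(0,1]$ and $x^*$, normalized so that $U(x^*)=0$, we have for all $x$

$$\nabla^2U(x)\preceq B,\qquad U(x)\ge\tfrac\alpha2|x-x^*|_B^2-d,\qquad\text{where }|z|_B^2=z^\top Bz .$$

Condition (1) implies Assumption 2, with $x^*$ the mode. The chain starts at $x^*$. Fix $p\in(0,1)$ and $\ell\ge C_0d\log(T/(\alpha p))$. We treat two variants at once. If every window is restarted at $x^*$, set $\Delta=\ell$. If the chain continues as in Algorithm 1, set $\Delta=K\ell$.

**Assumption 3.** There is $\delta\in(0,1]$ with the following property. Let $M\succ0$ satisfy $\operatorname{tr}(BM)\le4\Delta/\alpha$. Then $P=P_M$ is $\pi$-reversible. In coordinates where $M=I$, for all $x,x'\in\{U\le\Delta+1\}$:

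1. If $|x-x'|\le\delta$, then $P(x,\cdot)$ and $P(x',\cdot)$ are within $15/16$ in total variation.
2. On $\{y\ne x\}$, we have $P(x,dy)\le\delta^{-d}\,\frac{\pi(y)}{\pi(x)}\,dy$.
3. A step from $x$ is longer than $\delta\Delta$ with probability at most $e^{-\Delta}$.

**Theorem 4.** *Suppose that Assumptions 2 and 3 hold and that $\operatorname{tr}(BM_1)\le4\Delta/\alpha$. Let $N_*=C_0\Delta/\delta^2$, and suppose that $N_k\ge2N_*$ for all $k$. With probability at least $1-p$, for every $k\le K$,*

$$M_{k+1}^{-1}\preceq640B+\Big(\prod_{j\le k}\frac{N_*}{N_j}\Big)M_1^{-1},\qquad \operatorname{tr}(BM_{k+1})\le\frac{4\Delta}{\alpha}.$$

**Choosing a Sampler.** Appendix E proves Theorem 4 and verifies Assumption 3 for two samplers. Random-walk Metropolis with $h^2=\alpha d/(8\Delta)$ has $N_*=O(\Delta^2/\alpha)$. Under (1), MALA has $N_*=O(\Delta^{5/2}/\alpha)$.

**Corollary 5.** *Assume (1) and $\mu I\preceq\nabla^2U\preceq LI$, and let $\kappa=\max\{2,L/\mu\}$ and $M_1=L^{-1}I$. With probability at least $1-p$, the random-walk warm-up with restarts returns a matrix $M$ such that*

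$$M\succeq cB^{-1},\qquad\operatorname{tr}(BM)=\tilde O(d/\alpha),$$

*using $\tilde O(d^2\alpha^{-1}\log\kappa)$ evaluations of $U$. The kernel $P_M$ then has spectral gap $\tilde\Omega(\alpha^2/d)$. Without restarts the cost is $\tilde O(d^2\alpha^{-1}\log^3\kappa)$, and the trace and gap bounds each lose a factor $\log\kappa$.*

The tildes hide logarithms of $d$, $1/\alpha$, $1/p$ and $\log\kappa$. For comparison, [1] uses $\tilde O(d^{4/3}\alpha^{-16/3}\log\kappa)$ gradient queries. It bounds the largest eigenvalue of $BM$, whereas Corollary 5 bounds the average eigenvalue.

## 4 Examples and Applications

### 4.1 Targets That Are Not Well-Conditioned in Any Coordinates

If $\mu I\preceq\nabla^2U\preceq LI$, then Assumption 1 holds at the mode with $M_1=L^{-1}I$, $\Delta_0=1/2$ and $\kappa=\max\{2,L/\mu\}$. Corollary 3 is then polylogarithmic in $L/\mu$ whatever the value of $\alpha$. This covers the cautionary example of [1], where $\alpha=\mu/L$ and the cooling bound is polynomial in $L/\mu$.

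The corollary also covers the lattice $\phi^4$ model with positive mass, without truncating the quartic term. For a convex body with $r\mathbb B\subset Q\subset R\mathbb B$, it gives a rounding algorithm with $\mathrm{poly}(d,\log(R/r))$ membership queries.

### 4.2 Doubling Windows

Stan doubles the length of successive windows. Theorem 2 determines the cost of this schedule for Algorithm 1.

**Corollary 6.** *Fix $d$ and $\Delta_0$, and let $\kappa=\kappa_1\to\infty$ along any sequence of instances satisfying Assumption 1. Take $\Lambda=\log^2\kappa$ and $N_k=2^kN_*$. With probability tending to one, the number of steps until $\kappa_k\le2$ is*

$$2^{\sqrt{2\log_2\kappa}\,\pm\,O(\log\log\kappa)}.$$

*Proof.* For large $\kappa$, Theorem 2 applies with $K=\lceil\sqrt{2\log_2\kappa}\rceil$. Iterating part (a) gives

$$\Lambda^{-205k}2^{-k(k+1)/2}\kappa\le\kappa_{k+1}\le\max\{2,\,2^{-k(k+1)/2}\kappa\}.$$

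The first $k$ with $\kappa_{k+1}\le2$ is therefore $\sqrt{2\log_2\kappa}\pm O(\log\Lambda)$. The first $k$ windows take $\Theta(2^kN_*)$ steps. ∎

Doubling thus beats every power of $\kappa$, but it is slower than every power of $\log\kappa$. Windows of equal length achieve a power of $\log\kappa$.

## 5 Conclusion

Windowed warm-up makes geometric progress long before its chain mixes, and this makes it a polynomial-time algorithm for all log-concave targets. Two questions remain open. One is whether windows of length $\tilde O(d^3)$ suffice in general. The other is whether long Hamiltonian trajectories yield shorter windows than those of Corollary 5.

## Appendix A. Outline

Appendix B collects notation and standard tools. Appendix C analyzes one window of a stationary, non-adaptive chain. Appendix D transfers that analysis to Algorithm 1 and proves Theorem 2. Appendix E treats the smooth case and depends only on Appendix B.

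## Appendix B. Notation and Technical Tools

For a convex body $Q$, its width in direction $v$ is $w_Q(v)=\max_Qv\cdot x-\min_Qv\cdot x$. We write $\kappa(M)$ for the largest eigenvalue of $M^{-1}\Sigma$. For a $\pi$-reversible kernel $P$, let

$$\Gamma g(x)=\int(g(y)-g(x))^2P(x,dy).$$

Then $\langle g,Pg\rangle=\|g\|^2-\frac12\int\Gamma g\,d\pi$ in $L^2(\pi)$. The law of the stationary chain is $\mathbb P_\pi$. We use the following facts.

- **(F1)** If $w_Q(v)\ge w$ for all unit $v$, then $Q$ contains a ball of radius $w/(2d)$. This follows from John's theorem.
- **(F2)** A log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is bounded by $1$ and has fourth moment at most $C$ [13].
- **(F3)** A log-concave probability measure whose support has diameter $D$ satisfies $\operatorname{Var}g\le CD^2\,\mathbb E|\nabla g|^2$ [19].
- **(F4)** For a martingale $Z$ with $Z_0=0$ and increments bounded by $2$, the event $\{\max_{t\le N}|Z_t|\ge u,\ \langle Z\rangle_N\le S\}$ has probability at most $2\exp(-u^2/(2S+4u))$ [20].
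- **(F5)** If $\xi$ is uniform in $\mathbb B$, then $\mathbb E\xi\xi^\top\preceq I/d$ and $\xi_1$ has density at most $\sqrt d$. The laws of $\xi$ and $\xi+u$ are within $\sqrt d\,|u|$ in total variation. Also $\operatorname{vol}\mathbb B\ge(2/\sqrt d)^d$.

**Lemma 7.** *Let $V\le2$ be bounded and let $\tau\ge1$. Suppose that $\int Vg^2d\pi\le\tau\int\Gamma g\,d\pi$ for all $g\in L^2(\pi)$ that vanish outside a set $\Omega$. Then*

$$\mathbb P_\pi\Big(X_1,\dots,X_n\in\Omega,\ \sum_{t=1}^nV(X_t)\ge u\Big)\le\pi(\Omega)\,e^{1-u/(2\tau)}.$$

*Proof.* Put $\psi=1_\Omega e^{V/(4\tau)}$ and $Af=\psi P(\psi f)$. The operator $A$ is self-adjoint. For $g=\psi|f|$,

$$|\langle f,Af\rangle|\le\langle g,Pg\rangle\le\int\Big(1-\frac V{2\tau}\Big)g^2d\pi\le\int e^{-V/(2\tau)}g^2d\pi\le\|f\|^2.$$

Hence $\|A\|\le1$, and

$$\mathbb E_\pi\prod_{t=1}^n\psi(X_t)^2=\langle\psi,A^{n-1}\psi\rangle\le e\,\pi(\Omega).$$

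Markov's inequality finishes the proof. ∎

## Appendix C. One Stationary Window

We work in the setting of Theorem 2, with $\min U=0$. We have $\Lambda\ge C_0d^2$ and $\kappa T\le e^{\Lambda/C_0}$, and we use these bounds to absorb constants and powers of $d$ into powers of $\Lambda$.

Fix $N\in[\Lambda^{200},T]$ and a matrix $M$ with $\kappa(M)\le\Lambda\kappa$. Choose coordinates in which $M=I$, so that steps have length at most $1$. Let $X_0,\dots,X_N$ be the stationary chain. We call an event *negligible* if its probability is at most $e^{-3\Lambda}$. Define

$$\mathcal C=\{U\le10\Lambda\},\qquad \mathcal C_\rho(x)=\mathcal C\cap(x+\rho\mathbb B).$$

Contracting by a factor $2$ toward a minimizer of $U$ gives $\int e^{-U/2}\le2^d\int e^{-U}$. By Markov's inequality,

$$\pi(U>9\Lambda)\le e^{-4\Lambda}. \tag{3}$$

Convexity also gives

$$U((1-s)x+sz)\le U(x)+10\Lambda s\qquad(x,z\in\mathcal C,\ 0\le s\le1). \tag{4}$$

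### C.1 Local Geometry and a Local Poincaré Inequality

**Lemma 8.** *For a convex body $Q\subset\mathcal C$ and a slab $S=\{|v\cdot x-b|\le a\}$, we have $\pi(Q\cap S)\le C\Lambda a\,\pi(Q)/w_Q(v)$.*

*Proof.* Take $|v|=1$, and let $F(t)$ be the integral of $\pi$ over $Q\cap\{v\cdot x=t\}$. Given $t$, choose $z\in Q$ with $|v\cdot z-t|\ge w_Q(v)/2$. Contract the section toward $z$. By (4), for $0\le s\le1/\Lambda$,

$$F((1-s)t+s\,v\cdot z)\ge(1-s)^{d-1}e^{-10\Lambda s}F(t)\ge cF(t).$$

Integrating over $s$ gives $\pi(Q)\ge cF(t)w_Q(v)/\Lambda$. ∎

Apply the lemma to $\mathcal C$ and the slab of two standard deviations about the mean. Together with Chebyshev's inequality, (3) and (F2), this yields

$$\tfrac12\sqrt{v^\top\Sigma v}\le w_{\mathcal C}(v)\le C\Lambda\sqrt{v^\top\Sigma v}. \tag{5}$$

In particular, $(\operatorname{diam}\mathcal C)^2\le\Lambda^3\kappa(M)\le e^{\Lambda}$.

**Lemma 9.** *Let $Q\subset\mathcal C$ be a convex body of diameter at most $D$ that contains $z+r\mathbb B$, where $e^{-\Lambda}\le r\le1$. Put $Q^\circ=z+(1-e^{-4\Lambda})(Q-z)$. Then $\pi(Q\setminus Q^\circ)\le11\Lambda e^{-4\Lambda}\pi(Q)$, and for all $g\in L^2(\pi)$,*

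$$\inf_{a\in\mathbb R}\int_{Q^\circ}(g-a)^2d\pi\le\Lambda^8\frac{D^2}{r^2}\int_Q\Gamma g\,d\pi .$$

*Proof.* The first claim follows from (4) and a change of variables.

Write each $x\in Q$ as $(1-s)b+sz$ with $b\in\partial Q$, and call $s=s(x)$ the depth of $x$. The depth is $1/r$-Lipschitz, $x+rs(x)\mathbb B\subset Q$, and $Q^\circ=\{s\ge e^{-4\Lambda}\}$.

*Step 1: smoothing.* Let $x\in Q^\circ$ and $t=t(x)=rs(x)/(20\Lambda)$. By (4), $U\le U(x)+\frac12$ on $x+t\mathbb B$. The step size (2) has density $1/(h\log^2(e/h))$, so it lies in $[t,(1+1/d)t]$ with probability at least $c/(d\Lambda^2)$. Hence $P(x,\cdot)$ dominates $c/(d\Lambda^2)$ times the uniform law on $x+t\mathbb B$. If $A(x)$ is the average of $(g(y)-g(x))^2$ over this ball, then

$$A(x)\le Cd\Lambda^2\,\Gamma g(x).$$

Let $\varphi(\xi)=(d+1)(1-|\xi|)_+/\operatorname{vol}\mathbb B$, which is a probability density, and set

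$$\bar g(x)=\int g(y)\,t(x)^{-d}\varphi\Big(\frac{y-x}{t(x)}\Big)dy .$$

Since $|\nabla t|\le1/d$, the $x$-gradient of this kernel is bounded by $Cd/(t\operatorname{vol}(t\mathbb B))$. That gradient integrates to zero in $y$, so we may subtract $g(x)$ from $g(y)$. Cauchy–Schwarz gives, almost everywhere on $Q^\circ$,

$$(\bar g-g)^2\le Cd^3\Lambda^2\,\Gamma g,\qquad s^2|\nabla\bar g|^2\le Cd^3\Lambda^4r^{-2}\,\Gamma g. \tag{6}$$

*Step 2: the core.* Let $s_0=1/(100\Lambda)$. The set $\{s\ge s_0\}$ is convex, so (F3) gives a constant $a$ with

$$\int_{\{s\ge s_0\}}(\bar g-a)^2d\pi\le CD^2\Lambda^2\int_{Q^\circ}s^2|\nabla\bar g|^2d\pi. \tag{7}$$

*Step 3: the boundary layer.* In polar coordinates about $z$, the density along each ray is proportional to $q(s)=(1-s)^{d-1}e^{-U}$. By (4), $q'\ge-22\Lambda q$ for $s\le\frac12$. Hence $(sq)'\ge q/2$ on $J=[e^{-4\Lambda},2s_0]$.

Let $\chi(s)$ equal $1$ for $s\le s_0$ and decrease linearly to $0$ at $2s_0$. Put $F=(\bar g-a)\chi$. In the following integration by parts, the boundary term is nonpositive:

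$$\tfrac12\int_JF^2q\le\int_JF^2(sq)'\le2\int_J|F|\,|sF'|\,q .$$

Therefore $\int_JF^2q\le16\int_J(sF')^2q$. Moreover,

$$|sF'|\le Ds|\nabla\bar g|+2|\bar g-a|1_{\{s\ge s_0\}}.$$

Integrating over rays shows that (7) holds with $Q^\circ$ on the left, for a larger $C$. Combining this with (6) gives the lemma with constant $Cd^3\Lambda^6D^2/r^2\le\Lambda^8D^2/r^2$. ∎

### C.2 Range and Spread of a Trajectory

Let $\sigma(x)=\int|y-x|^2P(x,dy)\le1$ be the mean squared step from $x$.

**Lemma 10.** *For each $S\ge\Lambda^2$, the following event is negligible:*

$$\sum_{t=0}^N\sigma(X_t)\le S\quad\text{and}\quad\max_{t\le N}|X_t-X_0|>\Lambda^2\sqrt S .$$

*Proof.* Fix a coordinate function $\phi$ and let $b=P\phi-\phi$, so that $|b|\le1$. Put

$$D_t=\phi(X_t)-\phi(X_{t-1})-b(X_{t-1}),\qquad \hat D_t=\phi(X_{t-1})-\phi(X_t)-b(X_t).$$

The $D_t$ are martingale differences. By reversibility, so are the $\hat D_t$ in reversed time. Both sequences are bounded by $2$ and have predictable variation at most $\sum_t\sigma(X_t)$. Furthermore,

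$$2(\phi(X_n)-\phi(X_0))=\sum_{t\le n}D_t-\sum_{t\le N}\hat D_t+\sum_{n<t\le N}\hat D_t+b(X_0)-b(X_n).$$

Apply (F4) with $u=\Lambda\sqrt S\le S$ to both martingales, for every coordinate. Except with probability $4de^{-\Lambda^2/6}$, the bound $\sum_t\sigma(X_t)\le S$ forces every coordinate to move by at most $2u$. Finally, $2\sqrt d\,u\le\Lambda^2\sqrt S$. ∎

The next lemma says that the chain avoids thin slabs wherever it has room to move.

**Lemma 11.** *Let $\eta,r\in[\Lambda^{-24},1]$ and $r\le\rho\le r\sqrt{\eta N}/\Lambda^7$. Outside a negligible event, the following holds for all unit $v$, all $b\in\mathbb R$ and all $W>0$. At most $\eta N$ times $t\in\{1,\dots,N\}$ satisfy all three of these conditions:*

- *$X_t\in\mathcal C$, and $\mathcal C_\rho(X_t)$ contains a ball of radius $r$;*
-  *the width of $\mathcal C_\rho(X_t)$ in direction $v$ is at least $W$;*
- *$|v\cdot X_t-b|\le\eta W/\Lambda^2$.*

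*Proof.* For $j=0,\dots,d$, consider the cubic grid with walls at $2\rho(j+(d+1)\mathbb Z)$ in each coordinate. An open interval of length $2\rho$ meets the walls of at most one grid. Hence every ball of radius $\rho$ lies in a cube of one of the $d+1$ grids.

Call $Q$ a *cell* if it is the intersection of $\mathcal C$ with one of these cubes and contains a ball of radius $r$. Cells have diameter at most $\Lambda\rho$, and almost every point lies in at most $d+1$ cells. Fix an inner ball in each cell. By Lemma 9, the chain visits some $Q\setminus Q^\circ$ with probability at most $\frac12e^{-3\Lambda}$.

Fix $(v,b,W)$ and let $S=\{|v\cdot x-b|\le8\eta W/\Lambda^2\}$. Let $G$ be the union of the sets $Q^\circ\cap S$ over cells with $w_Q(v)\ge W$. For such a cell, let $a$ be the $\pi$-mean of $g$ on $Q^\circ$. Lemmas 8 and 9 give

$$\int_{Q^\circ\cap S}g^2d\pi\le2a^2\pi(Q\cap S)+2\int_{Q^\circ}(g-a)^2d\pi\le\frac{C\eta}\Lambda\int_Qg^2d\pi+2\Lambda^{10}\frac{\rho^2}{r^2}\int_Q\Gamma g\,d\pi .$$

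Summing over cells verifies the hypothesis of Lemma 7 with $V=1_G-\eta/2$, $\Omega=\mathbb R^d$ and $\tau=\Lambda^{11}\rho^2/r^2$. So the chain spends at least $\eta N$ steps in $G$ with probability at most

$$e^{1-\eta N/(4\tau)}\le e^{1-\Lambda^3/4}.$$

It remains to discretize the triples. Place the origin in $\mathcal C$. It suffices to consider $r\le W\le e^\Lambda$ and $|b|\le2e^\Lambda$. Take $v'$ in an $e^{-3\Lambda}$-net of the sphere, $b'\in e^{-2\Lambda}\mathbb Z$, and $W'$ a power of two. At most $e^{Cd\Lambda}\le e^{\Lambda^2}$ such triples are needed.

Given $(v,b,W)$, choose the nearest $v'$ and $b'$, and choose $W'\in[W/4,W/2]$. Suppose the chain avoids every $Q\setminus Q^\circ$. Then at each time counted in the statement, $X_t$ lies in the set $G$ of $(v',b',W')$. A union bound completes the proof. ∎

### C.3 The Covariance of a Window

Call $x$ *admissible* for $M$ if $\mathcal C_{\Lambda^{85}}(x)$ contains a ball of radius $1/\Lambda$, in coordinates where $M=I$. Let $\widehat M$ be the sample covariance of $X_1,\dots,X_N$, and put

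$$\rho_0=2\Lambda^2\sqrt N,\qquad Q=\mathcal C_{\rho_0}(X_0).$$

The main step is to show that $\widehat M$ recovers the shape of the reachable body $Q$. The loss is a fixed power of $\Lambda$ and involves no power of $N$, which is what allows the estimate to be iterated.

**Proposition 12.** *Outside an event of probability at most $e^{-2\Lambda}$, all the $X_t$ lie in $Q$, and the following hold whenever $X_0$ is admissible.*

*(i) For all $v$, we have $\Lambda^{-84}w_Q(v)\le\sqrt{v^\top\widehat Mv}\le w_Q(v)$.*

*(ii) If $N\ge\Lambda^{25}\kappa(M)$, then $\widehat M$ and the window average of $f$ satisfy the conclusions of Theorem 2(b).*

*(iii) We have $\kappa(\widehat M)\le\max\{2,\Lambda^{194}\kappa(M)/N\}$.*

*Proof.* We discard a bounded number of negligible events. By (3), and by Lemma 10 with $S=N+1$, every $X_t$ lies in $Q$ and satisfies $U(X_t)\le9\Lambda$. This gives the upper bound in (i).

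*Lower bound in (i).* For $y\in Q$ and $\rho\le\rho_0$, convexity gives

$$\mathcal C_\rho(y)\supset y+\frac\rho{2\rho_0}(Q-y).$$

Let $(\eta,r,\rho)$ be as in Lemma 11, and suppose that

$$\mathcal C_\rho(X_t)\text{ contains a ball of radius }r\text{ for at least }2\eta N\text{ times }t\in\{1,\dots,N\}. \tag{8}$$

Apply Lemma 11 with $b=v\cdot\bar X$ and $W=\rho\,w_Q(v)/(2\rho_0)$. At least $\eta N$ times then have $|v\cdot(X_t-\bar X)|>\eta W/\Lambda^2$. Hence

$$\sqrt{v^\top\widehat Mv}\ge\frac{\eta^{3/2}\rho}{4\Lambda^4\sqrt N}\,w_Q(v). \tag{9}$$

Consider the two deterministic triples

$$(\eta_1,r_1,\rho_1)=\big(\tfrac12,\ \Lambda^{-1},\ \Lambda^{-9}\sqrt N\big),\qquad (\eta_2,r_2,\rho_2)=\big(\Lambda^{-24},\ \Lambda^{-24},\ \Lambda^{-43}\sqrt N\big).$$

Both are allowed in Lemma 11, and for both, (9) implies (i). It remains to show that (8) holds for one of them. Either the chain stays near its initial inner ball, or it moves so much that it must often have had room to move.

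*Case 1: $\max_t|X_t-X_0|\le\rho_1/2$.* Since $\Lambda^{85}\le\rho_1/2$, every $\mathcal C_{\rho_1}(X_t)$ contains $\mathcal C_{\Lambda^{85}}(X_0)$. Admissibility gives (8) for the first triple.

*Case 2: $\max_t|X_t-X_0|>\rho_1/2$.* Lemma 10 gives $\sum_{t=0}^N\sigma(X_t)>N/(4\Lambda^{22})$.

Call $y$ *thin* if $\mathcal C_1(y)$ contains no ball of radius $r_2$. By (F1), $\mathcal C_1(y)$ then has width at most $2dr_2$ in some direction. By (F5), a proposal of size $h$ from $y$ lands in $\mathcal C$ with probability at most $4d^{3/2}r_2/h$. If $U(y)\le9\Lambda$, a proposal outside $\mathcal C$ is accepted with probability at most $e^{-\Lambda}$. So at every thin state of the trajectory,

$$\sigma(y)\le4d^{3/2}r_2+e^{-\Lambda}\le\Lambda^{-23}.$$

Since $\sigma\le1$, the number of times $t\ge1$ at which $X_t$ is not thin is at least

$$\frac N{4\Lambda^{22}}-\frac N{\Lambda^{23}}-1\ge2\eta_2N .$$

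As $\rho_2\ge1$, this is (8) for the second triple.

*Proof of (ii).* We may assume that $\mathcal C$ contains a ball of radius $1/\Lambda$, since otherwise no point is admissible. Lemma 9 then applies to $\mathcal C$ with constant at most $\tau_0=\Lambda^{13}\kappa(M)$. The chain stays in $\mathcal C^\circ$ outside a negligible event.

Let $\pi^\circ$ be $\pi$ conditioned on $\mathcal C^\circ$. Let $|F|\le1$ on $\mathcal C$, put $F_0=(F-\mathbb E_{\pi^\circ}F)1_{\mathcal C^\circ}$, and let $\eta=\Lambda^{-5}$. With $a=\mathbb E_{\pi^\circ}g$,

$$\int F_0g^2d\pi=\int F_0(g-a)(g+a)\,d\pi\le\frac\eta2\int g^2d\pi+\frac{8\tau_0}\eta\int\Gamma g\,d\pi .$$

Apply Lemma 7 to $\pm F_0-\eta/2$. The window average of $F_0$ is at most $\eta$ in absolute value, except with probability

$$2e^{1-N\eta^2/(32\tau_0)}\le2e^{1-\Lambda^2/32}.$$

Let $y_1,\dots,y_d$ be affine coordinates in which $\pi$ is centered with identity covariance. By (5), $|y_i|\le C\Lambda$ on $\mathcal C$. Use the last estimate for $F=f$, $y_i/\Lambda^3$ and $y_iy_j/\Lambda^3$. By (F2), the expectations of these functions under $\pi$ and $\pi^\circ$ differ by $O(e^{-\Lambda})$.

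In these coordinates, every entry of $\widehat M-I$ is therefore $O(\Lambda^{-2})$. Its operator norm is at most $Cd\Lambda^{-2}\le\Lambda^{-1}$. The average of $f$ is also accurate to within $\Lambda^{-1}$.

*Proof of (iii).* By (ii), we may assume that $N<\Lambda^{25}\kappa(M)$. Contracting $\mathcal C$ toward $X_0$ gives

$$w_Q\ge\min\{1,\rho_0/\operatorname{diam}\mathcal C\}\,w_{\mathcal C}.$$

Then (i) and (5) imply

$$\kappa(\widehat M)\le4\Lambda^{168}\max\{1,\kappa(M)/N\}\le\Lambda^{194}\kappa(M)/N. \qquad∎$$

## Appendix D. Proof of Theorem 2

We compare the adaptive chain with finitely many non-adaptive chains.

**Discretizing the preconditioners.** Let

$$\mathcal M=\{M:(\Lambda\kappa)^{-1}\Sigma\preceq M\preceq\Lambda^3\Sigma\}.$$

Work in coordinates where $\Sigma=I$, and put $\zeta=(2d^2T\Lambda\kappa)^{-1}$. Given $M\in\mathcal M$, round its entries to multiples of $\zeta$ and add $d\zeta I$. The resulting matrix $M'$ satisfies

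$$M\preceq M'\preceq\Big(1+\frac1{dT}\Big)M,$$

and it takes at most $(\kappa T)^{Cd^2}$ values. This rounding occurs only in the analysis.

The law of the proposed increment under $M$ is at most $(1+1/(dT))^{d/2}$ times its law under $M'$. The acceptance rule does not depend on $M$. So the same domination holds between the full kernels $P_M$ and $P_{M'}$, including their holding probabilities.

**The initial law.** Since $U\ge0$, the quantity $\log\int e^{-U}$ is at most the entropy of $\pi$. That entropy is at most the entropy of a Gaussian with covariance $\Sigma$. By Assumption 1 and (F5), the initial law is therefore at most $e^{\Delta_0}(Cd\kappa)^{d/2}\pi$.

**Removing adaptivity.** Let $E_k$ be the event that $M_1,\dots,M_k\in\mathcal M$ and that window $k$ lies in the exceptional set of Proposition 12 for the matrix $M_k'$.

Fix values $A_1,\dots,A_k$ for $M_1',\dots,M_k'$, and multiply the one-step dominations. On the event that these values occur, the path law is at most $2e^{\Delta_0}(Cd\kappa)^{d/2}$ times the law of a comparison chain. The comparison chain starts from $\pi$ and uses the fixed kernel $P_{A_j}$ in window $j$, so its $k$th window is stationary. Summing over the values and over $k$ gives

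$$\sum_{k\le K}\mathbb P(E_k)\le2K(\kappa T)^{CKd^2}e^{\Delta_0}(Cd\kappa)^{d/2}e^{-2\Lambda}\le e^{-\Lambda}.$$

**Induction over windows.** Suppose that no $E_k$ occurs. We show by induction that $M_k\in\mathcal M$ and that the initial state of window $k$ is admissible for $M_k'$. For $k=1$, both claims follow from $\Sigma\preceq\kappa M_1$, the inclusion $x_0+M_1^{1/2}\mathbb B\subset\mathcal C$, and (5).

Assume the claims for $k$. Then Proposition 12 applies to window $k$. Since $\kappa(M_k')\le\kappa_k$, parts (ii) and (iii) give Theorem 2(b) and the upper bound in Theorem 2(a). The window lies in $Q$, so

$$M_{k+1}\preceq\rho_0^2M_k'\preceq\Lambda^5N_kM_k .$$

This gives the lower bound in (a). The upper bounds in (a) obtained so far give $\kappa_{k+1}\le\kappa$, and (5) gives $M_{k+1}\preceq\Lambda^3\Sigma$. Hence $M_{k+1}\in\mathcal M$.

Finally, pass to coordinates in which $M_{k+1}=I$. By part (i), the width of $Q$ in every unit direction lies in $[1,\Lambda^{84}]$. So $Q$ has diameter at most $\Lambda^{84}$ and, by (F1), contains a ball of radius $1/(2d)$. The last state of the window lies in $Q$, and $M_{k+1}\preceq M_{k+1}'\preceq2M_{k+1}$. That state is therefore admissible for $M_{k+1}'$. ∎

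## Appendix E. Proofs for the Smooth Case

### E.1 Proof of Theorem 4

Condition on the past at the start of a window of length $N$. Suppose that its initial state $x$ has $U(x)\le\Delta-\ell$ and that $\operatorname{tr}(BM)\le4\Delta/\alpha$. Use coordinates in which $M=I$. We claim that, with probability at least $1-p/K$,

$$\max_tU(X_t)\le U(x)+\ell\qquad\text{and}\qquad\widehat M^{-1}\preceq320B+(N_*/N)I. \tag{10}$$

By Assumption 2, the first bound gives $\operatorname{tr}(B\widehat M)\le\max_t|X_t-x^*|_B^2\le4\Delta/\alpha$. The choice of $\Delta$ then restores the hypotheses for the next window, in both variants. Iterating the second bound with $N_*/N\le\frac12$ proves the theorem. It remains to prove (10).

*Step 1: localization.* Let

$$\Omega_0=x+N\delta\Delta\,\mathbb B,\qquad \Omega=\Omega_0\cap\{U\le U(x)+\ell\},\qquad A=\frac1{\delta^d\pi(x)}.$$

Since $\Delta\le N\le T$, we have $\delta^{-d}\operatorname{vol}\Omega_0\le e^{\ell/4}$. Together with $U\ge-d$, this gives

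$$A\,\pi(\Omega_0\setminus\Omega)\le e^{-3\ell/4},\qquad A\,\pi(\Omega)\le e^{2\Delta}.$$

Let $\theta$ be the time of the first move. Parts 1 and 2 of Assumption 3 imply that the holding probability at $x$ is at most $15/16$. So $\mathbb P(\theta>N/2)\le e^{-\Delta}$. By part 2, for each $s$, the law of $(X_s,X_{s+1},\dots)$ on the event $\{\theta=s\}$ is at most $A\,\mathbb P_\pi$.

At the first exit from $\Omega$, either some step has been longer than $\delta\Delta$, or the chain is in $\Omega_0\setminus\Omega$. An exit therefore has probability at most $Ne^{-\Delta}+N^2e^{-3\ell/4}$.

*Step 2: a slab inequality.* Let $m=\lfloor\sqrt{N/(C_1\Delta)}\rfloor\ge1$, where $C_1$ is a large universal constant and $C_0\ge1280C_1$. Put

$$H=B+(m\delta)^{-2}I .$$

Take $v$ with $v^\top H^{-1}v=1$, and let $u=H^{-1}v$. Then $v\cdot u=1$, $|u|_B\le1$ and $|u|\le m\delta$. For the slab $S=\{|v\cdot y-b|<\frac12\}$, the sets $S$, $S+u$ and $S-u$ are pairwise disjoint.

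For $y\in S\cap\Omega$, choose the sign for which $\pm\nabla U(y)\cdot u\le0$, and set $y_j=y\pm ju/m$ for $0\le j\le m$. The Hessian bound gives $U(y_j)\le U(y)+\frac12$, so $\pi(y)\le2\pi(y_j)$.

The measures $P(y_j,\cdot)$ and $P(y_{j+1},\cdot)$ have a common part of mass at least $1/16$. Averaging the triangle inequality over that part gives

$$(g(y_j)-g(y_{j+1}))^2\le32\big(\Gamma g(y_j)+\Gamma g(y_{j+1})\big).$$

Consequently,

$$g(y)^2\le2g(y_m)^2+128m\sum_{j=0}^m\Gamma g(y_j).$$

Multiply by $\pi(y)$ and integrate over $S\cap\Omega$, separately for the two signs. For $g$ vanishing outside $\Omega$, we obtain

$$\int_Sg^2d\pi\le4\int_{S^c}g^2d\pi+1024m^2\int\Gamma g\,d\pi .$$

So Lemma 7 applies with $V=1_S-\frac45$ and $\tau=205m^2$.

Consider the event that $\theta\le N/2$, the chain stays in $\Omega$, and at least nine tenths of $X_\theta,\dots,X_N$ lie in $S$. For $C_1$ large, its probability is at most

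$$NA\,\pi(\Omega)\,e^{1-cN/m^2}\le e^{-3\Delta}.$$

*Step 3: all directions.* In the norm $|\cdot|_H$, the set $\Omega$ lies within distance $4\sqrt{\Delta/\alpha}+N\Delta$ of $x$. A net of at most $(CT^2/\alpha)^{d+1}\le e^\ell$ pairs $(v,b)$ therefore has the following property. Inside $\Omega$, every slab $\{|v\cdot y-b|\le\frac14\}$ with $v^\top H^{-1}v=1$ is contained in the slab $S$ of some pair in the net.

Take a union bound over the net. For every such $v$, at least $N/20$ states then satisfy $|v\cdot(X_t-\bar X)|>\frac14$. Hence $\widehat M\succeq H^{-1}/320$. Since $(m\delta)^{-2}\le4C_1\Delta/(N\delta^2)$, this proves (10). The total failure probability is at most $e^{-\ell/2}\le p/K$. ∎

### E.2 Verifying Assumption 3

Use coordinates in which $M=I$, and write $\beta=\operatorname{tr}B\le4\Delta/\alpha$. For a Metropolis–Hastings kernel, part 2 holds whenever the proposal density is bounded by $\delta^{-d}$.

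**Random-walk Metropolis.** Take $h^2=\alpha d/(8\Delta)$ and $\delta=h/(16\sqrt d)$. Part 2 follows from (F5), and part 3 holds because $h\le\delta\Delta$.

The increment $z=h\xi$ has $\mathbb E|z|_B^2\le\frac12$. By symmetry, with probability at least $\frac14$ we have both $|z|_B\le1$ and $\nabla U(x)\cdot z\le0$. On this event $U(x+z)\le U(x)+\frac12$. The acceptance probability is therefore at least $\frac18$ at every $x$.

If $|x-x'|\le\delta$, the two proposals can be coupled to agree except with probability $\frac1{16}$. Suppose that $U(x)\le U(x')$, and use the same acceptance variable for both chains. A common proposal accepted from $x$ is then also accepted from $x'$. This proves part 1 on all of $\mathbb R^d$.

**MALA.** Assume (1). The proposal is $y=x+z$, where $z=-\frac{h^2}2\nabla U(x)+hZ$ and $Z$ is standard Gaussian. Take $h^2=c_1\alpha\Delta^{-3/2}$ and $\delta=h/4$, with $c_1$ a small universal constant.

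On $\{U\le\Delta+1\}$ we have $|\nabla U|_{B^{-1}}^2\le2U\le4\Delta$. Hence

$$|z|_B\le h^2\beta\sqrt\Delta+h|Z|_B\le4c_1+h|Z|_B,\qquad |z|\le h(\sqrt\Delta+|Z|).$$

The second bound gives part 3, and part 2 is immediate. The logarithm of the acceptance ratio is

$$U(x)-U(y)+\tfrac12z\cdot(\nabla U(x)+\nabla U(y))+\tfrac{h^2}8\big(|\nabla U(x)|^2-|\nabla U(y)|^2\big).$$

We have $|\nabla U(y)-\nabla U(x)|\le\sqrt\beta\,|z|_B$. So for $|z|_B\le1$, the absolute value of this logarithm is at most $|z|_B^2+4c_1|z|_B$. Since $\mathbb E\,h^2|Z|_B^2\le4c_1$, the acceptance probability is at least $\frac34$ when $c_1$ is small.

The proposal mean is $1$-Lipschitz in $x$. Proposals from points at distance at most $\delta$ are therefore within $\frac18$ in total variation, and the kernels are within $\frac58$. This proves part 1.

### E.3 Proof of Corollary 5

The hypotheses give $\mu I\preceq B\preceq(L/\alpha)I$. Hence $\operatorname{tr}(BM_1)\le d/\alpha$ and $M_1^{-1}\preceq\kappa B$. Apply Theorem 4 with $N_k=2N_*$ and $K=\lceil\log_2\kappa\rceil$. It gives $M_{K+1}^{-1}\preceq641B$ and the trace bound after $O(K\Delta^2/\alpha)$ steps, which is the stated cost.

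For the gap we use the standard close-coupling bound [18]. It states that if $\pi$ is $\alpha$-strongly log-concave in a Euclidean norm, and the transitions of a reversible kernel from points within distance $\delta'$ overlap by at least $1/16$, then the spectral gap is at least $c\min\{1,\alpha\delta'^2\}$.

By Appendix E.2, this applies in the norm $|\cdot|_B$ with $\delta'=\delta/\sqrt{641}$. The gap is therefore at least $c\alpha^2/\Delta$. ∎
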